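# Recovery of Many Planted k-Densest Sub-Hypergraphs of Growing Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of k nodes planted in an h-uniform hypergraph with Gaussian weights on N nodes can be recovered at constant normalized signal-to-noise ratio. We determine how many independent random sets can be superimposed at that ratio and still be recovered. We work in the regime $1\ll h\ll k=N^{\beta_0+o(1)}$ with $0<\beta_0<1$, and place no limit on running time. If the entropy of the sets is below the Gaussian capacity of the inclusion matrix of h-sets in k-sets, each set is recovered exactly with probability tending to one. If it is above, no estimator finds a constant fraction of a given set. For $hk\ll N$ this capacity equals Shannon's bound for $\binom Nh$ observations. For $hk\asymp N$ the order of the critical number of sets is a staircase in the signal strength, with steps set by a Poisson law. For $hk\gg N$ it falls superpolynomially below Shannon's bound.**

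## I. Introduction

In the planted k-densest sub-hypergraph problem, every h-subset of N nodes has a Gaussian weight, and the weights inside a hidden k-set are shifted upwards. Buhmann, Corinzia, Penna and Szpankowski [1] proved that the hidden set can be recovered once a normalized signal-to-noise ratio (SNR) $\gamma$ exceeds a constant. Their bounds allow h to grow, and they single out the intermediate regime $1\ll h\ll k\ll N$.

In that regime the input consists of superpolynomially many weights, while the hidden set has entropy only about $k\log(N/k)$. This leaves room for a much stronger guarantee. We plant m sets on top of each other, each with the same SNR, and ask how large m can be.

A single set can be recovered above $\gamma=\sqrt{1-\beta_0}$. For any such $\gamma$, the answer depends on $hk/N$, the mean number of nodes that a hyperedge shares with a random solution.

- For $hk/N\to0$, the critical m is an explicit constant times $\binom Nh/(k\log(N/k))$. The complete hypergraph carries as much information as any code of the same length and power.
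- For $hk/N\to\nu\in(0,\infty)$, the number $\binom Nh$ is replaced by $\binom N{h-l}$, where l is a quantile of the Poisson law with mean $\nu$. An arbitrarily small increase of $\gamma$ across certain values multiplies the critical m by a factor of order $N/h$.
- For $hk/N\to\infty$, the critical m is $\binom N{h-l}$ with $l\sim hk/N$, whatever the constant $\gamma$ is.

## II. Main Results

### A. Setting

Throughout, $\gamma>0$ is a constant and
$$\frac{\log k}{\log N}\to\beta_0\in(0,1),\qquad h\to\infty,\qquad h=o(k),\qquad 1\le m=O(N^h). \tag{1}$$
For $S\subseteq[N]$, let $\Phi(S)$ be the indicator vector of the h-subsets of S.

**Definition 1.** The planted sets $K=(K_1,\dots,K_m)$ are independent uniform k-subsets of $[N]$. The observed weights are
$$Y=\lambda\sum_{a=1}^m\Phi(K_a)+Z,\qquad \Lambda^2:=\lambda^2\binom kh=2\gamma^2k\log N,$$
where Z is a standard Gaussian vector.

**Definition 2.** An estimator maps Y to a list $\hat{\mathcal K}$ of m sets of size k. It achieves *exact recovery* if $\mathbb P(K_1\in\hat{\mathcal K})\to1$. *Partial recovery is impossible* if, for every estimator and every constant $\delta>0$,
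$$\mathbb P\big(|S\cap K_1|\ge\delta k\text{ for some }S\in\hat{\mathcal K}\big)\to0 .$$

For $m=1$, the model, the SNR and exact recovery are those of [1]. In general, exact recovery means that a fraction $1-o(1)$ of the sets are found without any error.

We write
$$\rho=\frac kN,\qquad L=\log\frac Nk,\qquad g=\frac{\gamma^2}{1-\beta_0},$$
so that $\log\binom Nk\sim kL$ and $\Lambda^2\sim2gkL$. Let $D_j=\binom Nj-\binom N{j-1}$. For $0\le l\le h$ define
$$p_l=p_l(N,k,h)=\frac{D_{h-l}\binom{k-h+l}{l}\binom{N-2h+l}{k-h}}{\binom Nk\binom kh},\qquad P_l=\frac{m\Lambda^2p_l}{D_{h-l}}. \tag{2}$$
The $p_l$ sum to one and the $P_l$ are the eigenvalues of $m\lambda^2\mathbb E[\Phi(K_1)\Phi(K_1)^\top]$ (Lemma 5). The capacity and its ratio to the entropy are
$$\mathcal C=\frac12\sum_{l=0}^hD_{h-l}\log(1+P_l),\qquad \kappa=\frac{\mathcal C}{mkL}. \tag{3}$$

### B. Results

**Theorem 3 (Main Result).** *Assume (1).*

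**Upper bound:** *If $\liminf\kappa>1$, exact recovery is possible.*

**Lower bound:** *If $\limsup\kappa<1$, partial recovery is impossible, even with lists of size $e^{o(kL)}$.*

*In all cases $I(K;Y)=(\min\{1,\kappa\}+o(1))\,mkL$.*

**Corollary 4 (number of recoverable sets).** *Assume (1) and $g>1$, and fix $\epsilon\in(0,1)$.*

*(a) Let $hk/N\to\nu\in[0,\infty)$. Put $q_l=e^{-\nu}\nu^l/l!$ and $F_l=q_0+\dots+q_l$, with $F_{-1}=0$. Suppose that $gF_{l-1}<1<gF_l$. Let $\alpha$ be the positive root of*
$$\alpha(1-gF_{l-1})=\tfrac12\log(1+2g\alpha q_l),$$
*and put $m_*=\alpha\binom N{h-l}/(kL)$. Exact recovery is possible for $m\le(1-\epsilon)m_*$. Partial recovery is impossible for $m\ge(1+\epsilon)m_*$.*

*(b) Let $hk/N\to\infty$. Exact recovery is possible for $m\le\binom N{h-\lceil(1+\epsilon)hk/N\rceil}$. Partial recovery is impossible for $m\ge\binom N{h-\lfloor(1-\epsilon)hk/N\rfloor}$.*

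For $\nu=0$ we have $l=0$. The sharp threshold for $m\sim\alpha\binom Nh/(kL)$ sets is then
$$\gamma^2=(1-\beta_0)\,\frac{e^{2\alpha}-1}{2\alpha}.$$

### C. Comparison with prior bounds

Theorem 3 of [1] recovers one set exactly for $\gamma>\sqrt{1+2\beta_0}+\sqrt{2\beta_0}$. Its Corollary 4 recovers a constant fraction of that set for $\gamma>1+\sqrt{\beta_0}$. The sequel [2] rules out exact recovery for $\gamma<\sqrt{1-\beta_0}$ when $1\ll h\ll\sqrt k$. The same value is the all-or-nothing threshold for mean-square estimation of one sparse spike [3].

If m is at most polynomial in N, then $\kappa\to g$. So under (1), both constants of [1] can be lowered to $\sqrt{1-\beta_0}$ and no further. The main gain is in m. At every SNR covered by the upper bounds of [1], superpolynomially many sets can be recovered, and Corollary 4 says where this ends.

## III. Related work

Several sparse tensor spikes with disjoint supports are treated in [4]. Disjointness limits their number to $N/k$. Detection of several independent spikes at fixed tensor order is studied in [5]. When the entropy of the factors is comparable to the number of observations, Barbier et al. [6] predict a factorization transition for matrices from simulations and mean-field theory. Bresler et al. [7] find the recovery exponents for the noiseless analogue of our model with $h=2$ and fixed k.

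Our model is also a sparse regression whose design is the inclusion matrix. For independent Gaussian designs, thresholds at Shannon capacity are known [8], [9]. Those proofs use the randomness of the design, whereas ours is deterministic. The per-set error criterion is that of random access coding [10].

The proof borrows successive cancellation and random binning [11], node-by-node exposure of entropy [12], pinning [13], interpolation by exchanging one constraint at a time [14], and the ghost sample [15]. The step that ties them together compares the hyperedges through a new node with independent random hashes of the planted sets.

## IV. Recovery via comparison with random hashes

Passing to subsequences, we assume that $hk/N\to\nu\in[0,\infty]$, that $\kappa\to\kappa_0$, and that m and each $P_l$ converge in $[0,\infty]$. "Whp" means with probability $1-o(1)$. A quantity is *negligible* if it is $N^{-\omega(1)}$. An event is *rare* if its probability is $N^{-\omega(h)}$. The distance between two sets of equal size is $|S\setminus T|$.

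### A. Algebraic and probability tools

We use standard facts on the Johnson scheme [16], [17]. Let $d<s\le n/3$, and let $\phi(S)$ be the indicator vector of the d-subsets of $S\subseteq[n]$.

- The space $\mathbb R^{\binom{[n]}d}$ is the orthogonal sum of permutation-invariant spaces $V_0,\dots,V_d$, with $\dim V_j=\binom nj-\binom n{j-1}$. We write $\Pi_j$ for the projections.
- $V_j$ is spanned by the functions $\chi(e)=\prod_{r\le j}(\mathbb 1_{a_r\in e}-\mathbb 1_{b_r\in e})$, where the 2j nodes are distinct.
- The vectors of $V_j$ fixed by the stabilizer of a given s-set form a line.
- The matrix $\sum_{|S|=s}\phi(S)\phi(S)^\top$ acts on $V_j$ as the scalar $\binom{s-j}{d-j}\binom{n-d-j}{s-d}$.

**Lemma 5.** *Let $|S|=s$.*

*(a) $\|\Pi_{d-l}\phi(S)\|^2=\binom sdp_l(n,s,d)$. For uniform S, the matrix $\mathbb E[\phi(S)\phi(S)^\top]$ acts on $V_{d-l}$ as this number divided by $\dim V_{d-l}$, and $\mathbb E\phi(S)\in V_0$.*

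*(b) For $|T|\ge d$,*
$$\langle\Pi_j\phi(S),\phi(T)\rangle=\|\Pi_j\phi(S)\|^2\,\frac{\binom{|T|-j}{d-j}}{\binom{s-j}{d-j}}\,\chi_j,\qquad|\chi_j|\le\min\Big\{1,\frac{|S\cap T|}{s-j}+\frac{|T|}{n-s-j}\Big\}^j .$$
*If $|T|=s$ and T is at distance t from S, then $1-\chi_j\ge\frac12(1-e^{-jt/s})$.*

*Proof.* Part (a) follows from symmetry by taking the trace on $V_{d-l}$.

For (b), draw the $a_r$ uniformly from S and the $b_r$ from its complement, without replacement. Both $\mathbb E\chi$ and $\Pi_j\phi(S)$ are fixed by the stabilizer of S, so they are parallel. Since $\chi$ is a homogeneous multilinear polynomial of degree j, we have $\langle\chi,\phi(T)\rangle=\binom{|T|-j}{d-j}\chi(T)$. Also $\chi(S)=1$. This gives the identity with $\chi_j=\mathbb E\chi(T)$.

Now $\chi(T)=0$ unless every pair $\{a_r,b_r\}$ meets T. Exposing the pairs in order gives the first bound. For the second, some $a_r$ misses T with probability at least $1-e^{-jt/s}$. The partner of the first such node misses T with probability at least $1/2$. □

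From (2), uniformly in l,
$$\frac{p_{l+1}}{p_l}=(1+o(1))\frac{(h-l)k}{(l+1)N},\qquad\frac{P_{l+1}}{P_l}\ge\frac kh\to\infty. \tag{4}$$
If $\nu<\infty$, then $(p_l)$ converges to the Poisson law $(q_l)$. If $\nu=\infty$, then $(p_l)$ concentrates on $l\sim hk/N$ and $\max_lp_l\to0$. With the decreasing function $\psi(x)=\log(1+x)/x$, where $\psi(0)=1$,
$$\kappa=(g+o(1))\sum_lp_l\,\psi(P_l). \tag{5}$$
In particular $\kappa$ decreases in m. For polynomial m we have $P_l\to0$ uniformly in $l\le h/2$, so $\kappa\to g$.

*Proof of Corollary 4.* In (a), take $m\sim x\binom N{h-l}/(kL)$. Then $P_l\to2gxq_l$, and (4) and (5) give
$$\kappa\to gF_{l-1}+\frac{\log(1+2gxq_l)}{2x}.$$
This decreases strictly in x and equals 1 at $x=\alpha$.

In (b), $\binom Nj/\binom N{j-1}\ge N^{\Omega(1)}$ for $j\le h$. So in the first case $P_l\to0$ for all $l\le(1+\epsilon/2)hk/N$, and $\kappa\to g$. In the second case $P_l\to\infty$ for all $l\ge(1-\epsilon/2)hk/N$ with $p_l\ge1/N$, and $\kappa\to0$. Now apply Theorem 3. □

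**The score.** Suppose $\kappa_0>0$ and fix a constant $0<\zeta<\min\{1,\kappa_0\}$. We choose a level $l_*\le h/2$ as follows.

- If $\nu<\infty$, then by (5) there is a constant $l_*$ with $q_{l_*}>0$, $P_{l_*}=O(1)$ and $\lim g\sum_{l\le l_*}q_l\psi(P_l)>\zeta$.
- If $\nu=\infty$, take the largest $l_*\le h/2$ with $P_{l_*}\le\sqrt{h/k}$. By (4), the other levels contribute $o(1)$ to (5). In particular $l_*$ exists.

In both cases $\bar p=\sum_{l\le l_*}p_l$ satisfies $\liminf g\bar p>\zeta$. Define
$$u(S)=\frac{\lambda}{\bar p\Lambda^2}\sum_{l\le l_*}\Pi_{h-l}\Phi(S),\qquad c(S,T)=\langle u(S),\lambda\Phi(T)\rangle,\qquad f(S)=\langle u(S),Y\rangle .$$
Then $c(S,S)=1$, $|c|\le1$, and $\langle u(S),u(T)\rangle=c(S,T)/(\bar p\Lambda^2)$. For any u in the span of the $u(S)$, Lemma 5(a) gives
$$\mathbb E\langle u,\Phi(K_1)\rangle=0,\qquad m\,\mathbb E\langle u,\lambda\Phi(K_1)\rangle^2\le P_{l_*}\|u\|^2. \tag{6}$$
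By Chebyshev's inequality, $f(K_1)\to1$ in probability.

**Overlaps.** Let $x_1=\max\{\sqrt{h/k},\rho^{(1-\zeta)/2}\}$ and $x_0=x_1^{1/3}$. A hypergeometric variable with mean $\mu$ is at least y with probability at most $(e\mu/y)^y$. Hence
$$\{|U\cap K_1|>x_1k\}\text{ is rare for every fixed }U\text{ with }|U|\le2N\rho^{1-\zeta}. \tag{7}$$
The number $(2x_0)^{h/2}$ is negligible. Indeed, its base is polynomially small if $h\le\sqrt k$, and its exponent is polynomially large otherwise. By Lemma 5(b), $c(S,T)$ is therefore negligible whenever $|S\cap T|\le x_0k$.

Call an index b *light for S* if $|S\cap K_b|\le x_0k$, and *heavy* otherwise.

**Lemma 6.** *Whp the planted sets meet pairwise in at most $x_1k$ nodes. On this event, every k-set S has at most $2/x_0$ heavy indices. For x bounded away from 1, the heavy indices with $|S\cap K_b|\le xk$ satisfy*
$$\sum_b|c(S,K_b)|\le3\big((1+o(1))x\big)^{h/2-1}.$$

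*Proof.* The first claim follows from (7). By inclusion–exclusion, any r indices satisfy $\sum_b|S\cap K_b|/k\le1+r^2x_1/2$. Since $x_1=o(x_0^2)$, there cannot be $\lceil2/x_0\rceil$ heavy indices, and the sum over heavy indices is at most 2. Finally, $|c(S,K_b)|\le((1+o(1))|S\cap K_b|/k)^{h/2}$ for the indices in question, by Lemma 5(b). □

**Lemma 7.** *Let $\xi_b$ be $O(N^h)$ independent variables bounded by $N^{O(1)}$. Suppose that, uniformly in b, $\xi_b$ is negligible outside a rare event $B_b$, and that the pairs $(\xi_b,B_b)$ are independent. Put $V=\sum_b\mathbb E[\xi_b^2\mathbb 1_{B_b^c}]$. For $w\ge1$, with probability at least $1-2e^{-w}$,*
$$\Big|\sum_b\xi_b\mathbb 1_{B_b^c}-\sum_b\mathbb E\xi_b\Big|\le2\sqrt{Vw}+wN^{-\omega(1)} .$$

*Proof.* Truncation changes the total mean negligibly. Apply Bernstein's inequality. □

With $w=2k\log N$, the bound holds whp for $N^k$ such families at once. It also applies to the squares $\xi_b^2$. If $\sum_b\mathbb E\xi_b^2\le N^{O(1)}$, their truncated sum is within a negligible distance of this mean.

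**The entropy bound.** Let $U_a$ consist of $K_a$ together with each other node independently with probability $\rho^{1-\zeta}$. Then $|U_a|\sim N\rho^{1-\zeta}$ whp. Given $U_a$, the set $K_a$ is a uniform k-subset of it, so $H(K_a\mid U_a)=(\zeta+o(1))kL$.

**Theorem 8.** *If $0<\zeta<\min\{1,\kappa_0\}$, then $H(K\mid Y,U_1,\dots,U_m)=o(mkL)$.*

*Proof idea.* For $\nu=\infty$ it suffices to maximize f inside $U_a$. For $\nu<\infty$ we expose the last $O(N/h)$ nodes one at a time. Their memberships have little entropy, but they touch nearly all hyperedges. A new node belongs to a small, freshly sampled group of sets. We show that its hyperedges reveal as much as random hashes of those sets, of total length equal to the capacity of these hyperedges. The hashes from all the nodes determine the sets. The full proof is in Appendix A. □

The covariance of the signal is at most $m\lambda^2\mathbb E[\Phi(K_1)\Phi(K_1)^\top]$. Gaussians maximize entropy, so
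$$I(K;Y)\le\mathcal C. \tag{8}$$
With $U=(U_a)_a$, Theorem 8 gives
$$I(K;Y)\ge I(K;Y\mid U)\ge(\zeta-o(1))\,mkL. \tag{9}$$
Together with $H(K)\sim mkL$, these prove the formula for $I(K;Y)$ in Theorem 3.

### B. Upper bound (exact recovery is possible)

Let $\kappa_0>1$, so that $H(K\mid Y)=o(mkL)$. This still allows many unrelated explanations of Y. The next two lemmas, proved in Appendix B, exclude them. Let $K'$ be a sample from the posterior law of K given Y.

**Lemma 9.** *For every constant $\delta>0$, whp $K'_1$ is within distance $\delta k$ of some planted set.*

**Lemma 10.** *There is a constant $\delta\in(0,1/12)$ such that whp $K_1$ is the unique maximizer of f within distance $2\delta k$ of $K_1$.*

*Proof of the upper bound.* Take $\delta$ from Lemma 10. For each a, output the maximizer of f within distance $\delta k$ of $K'_a$.

Since $K'$ has the law of K, its sets whp meet pairwise in $o(k)$ nodes. Then no planted set is within $\delta k$ of two of them. By Lemma 9, an expected $(1-o(1))m$ planted sets are therefore within $\delta k$ of some $K'_a$. By Lemma 10, all but an expected $o(m)$ of these are output exactly. Symmetry gives $\mathbb P(K_1\in\hat{\mathcal K})\to1$. □

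### C. Lower bound (partial recovery is impossible)

Inequality (8) alone would allow an estimator to find a fraction $\kappa_0$ of every set. Theorem 8 rules this out, because it shows that Y says almost nothing about U.

*Proof of the lower bound.* Let $\kappa_0<1$ and $0<\zeta<\kappa_0$. If $\kappa_0=0$, take $\zeta=0$, for which (9) is trivial. The $U_a$ are independent, and $U\to K\to Y$ is a Markov chain. By (8) and (9),
$$I(U_1;Y)\le\frac{I(U;Y)}m=\frac{I(K;Y)-I(K;Y\mid U)}m\le(\kappa_0-\zeta+o(1))kL .$$

Let $\mathcal A$ be the event that some listed set has at least $\delta k$ nodes in $U_1$. If $U_1$ and Y were independent, $\mathcal A$ would have probability at most
$$e^{o(kL)}\,2^k(2\rho^{1-\zeta})^{\delta k}=e^{-(\delta(1-\zeta)-o(1))kL}.$$
Data processing for relative entropy gives
$$\mathbb P(\mathcal A)\le\frac{I(U_1;Y)+\log2}{(\delta(1-\zeta)-o(1))kL}\le\frac{\kappa_0-\zeta}{\delta(1-\zeta)}+o(1).$$
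Since $K_1\subseteq U_1$, this bounds the probability in Definition 2. Let $\zeta\to\kappa_0$. □

## V. Conclusions

In regime (1), the guarantee of [1] extends from one planted set to as many as the capacity (3) allows, and no further. The proof does not cover bounded h or $h=\Theta(k)$. It also does not give the threshold for recovering all m sets simultaneously. Our estimator samples from the posterior, and we make no claim that it is efficient.

## Appendix A: Proof for Section IV-A

We prove Theorem 8. Fix a constant $\delta\in(0,1)$.

### The case $\nu=\infty$

Condition on $(K_1,U_1)$. By (7), whp every $b\ne1$ is light for all k-sets $S\subseteq U_1$. Since $P_{l_*}\to0$, (6) and Lemma 7 give $\sum_{b\ne1}c(S,K_b)=o(1)$ whp, uniformly in these S.

There are $e^{(\zeta+o(1))kL}$ such sets. So whp $\langle u(S),Z\rangle\le\sqrt{\zeta/(g\bar p)}+o(1)$ for all of them, and this stays bounded away from 1. If S is at distance more than $\delta k$ from $K_1$, then $c(S,K_1)=o(1)$.

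Since $f(K_1)\to1$, the maximizer of f inside $U_1$ is whp within $\delta k$ of $K_1$. Fano's inequality gives $H(K_1\mid Y,U_1)\le2\delta k\log N+o(kL)$. Sum over the sets and let $\delta\to0$.

### The case $\nu<\infty$

A *hash of length R* of a discrete variable X is $\mathsf F(X)$. Here $\mathsf F$ is a fresh, publicly known, uniformly random function with $\lfloor R/\log2\rfloor$ output bits. For $X\sim\pi$ put $\Gamma(\pi,R)=H(\mathsf F(X)\mid\mathsf F)\le R$.

**Lemma 11.** *Let $X\sim\pi$, let y be an observation, and let $\mathcal L(y)$ be a list. Let $R\ge1$. Suppose an event $\Omega$ of probability at least $1-\varepsilon$ implies $X\in\mathcal L$ and satisfies $\mathbb E[\mathbb 1_\Omega\,\pi(\mathcal L\setminus\{X\})]\le e^{-R}$. Then*
$$I(X;y)\ge\Gamma(\pi,R)-\varepsilon R-\log R-4 .$$

*Proof.* Let $\iota=\min\{-\log\pi(X),R\}$. Conditioning on whether $\pi(X)\ge e^{-R}$ shows that $\Gamma\le\mathbb E\iota+\log2$.

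For any kernel q we have $I(X;y)\ge\mathbb E\log(q(X\mid y)/\pi(X))$. Taking $q=\frac12\pi+\frac12\pi(\cdot\mid\mathcal L)$ gives
$$I(X;y)\ge\mathbb E\big[\mathbb 1_{X\in\mathcal L}\log(1/\pi(\mathcal L))\big]-\log2 .$$
By Markov's inequality, with probability at least $1-\varepsilon-1/R$ we have both $X\in\mathcal L$ and $\pi(\mathcal L)\le\pi(X)+Re^{-R}\le2Re^{-\iota}$. The claim follows because $\iota\le R$. □

**Step 1: the interpolation.** Choose constants $A>1$ and $\epsilon\in(0,1)$ such that
$$(1-\epsilon)^3(e^{-1/A}-e^{-A})\,\lim g\sum_{l\le l_*}q_l\psi(P_l)>\zeta. \tag{10}$$
Let $d=h-1$, $i_0=N-\lceil AN/h\rceil$ and $i_1=N-\lceil N/(Ah)\rceil$. Put $X_a=K_a\cap[i_0]$ and $X=(X_a)_a$. For $i_0\le i<i_1$ and $\tau\in[0,1]$, define
$$E_i=\frac hk\Lambda^2\Big(\frac iN\Big)^d,\qquad Q_i(\tau)=E_i\sum_{l\le l_*}\frac{q_l}{1+\tau P_l},\qquad R_i(\tau)=\frac{(1-\epsilon)^3}2Q_i(\tau).$$
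All three are $\Theta(hL)$. The estimates below are uniform in i and $\tau$.

We introduce three kinds of side information, each with independent randomness.

- In *virtual row i*, each index a is selected with probability $\rho$. A selected index draws a uniform $\tau$ and reveals a hash of $X_a$ of length $R_i(\tau)$.
- In a *pinning round*, each $X_a$ is revealed with probability $x_1$.
- The vector $Y'$ is indexed by d-sets, with $Y'_e=\lambda'\,\#\{a:e\subseteq K_a\}+Z'_e$. Here $\lambda'=\lambda\sqrt{\rho k/h}$ and $Z'$ is standard Gaussian.

Let $H_{i,t}$ be the conditional entropy of X given:

1. for every a, the size $|X_a|$, the set $U_a\cap[i_0]$, and a hash of $X_a$ of length $3\delta k\log N$;
2. the sets $K_a\cap(i_0,i]$, and the entries of Y and $Y'$ indexed by subsets of $[i]$;
3. the virtual rows $i,\dots,i_1-1$;
4. t pinning rounds.

At $i=i_0$, the total length of the virtual hashes of $X_a$ is a sum of independent terms of size $O(hL)=o(kL)$. We have $\rho\sum_iE_i\sim\Lambda^2(e^{-1/A}-e^{-A})$ and $\int_0^1(1+\tau P)^{-1}d\tau=\psi(P)$. By (10) and Chebyshev's inequality, this length whp exceeds $\zeta'kL$ for some constant $\zeta'>\zeta$.

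Item 1 whp leaves at most $e^{(\zeta+o(1))kL}$ candidates, so the hashes whp determine $X_a$. By Fano's inequality,
$$H_{i_0,t}=o(mkL). \tag{11}$$

**Step 2: exchanging one row.** Fix i and t. Let $\mathcal G$ be the information defining $H_{i,t}$, with virtual row i removed. Let $\Gamma_{i,t}$ be the mean of $\Gamma(\pi,R_i(\tau))$, where $\tau$ is uniform and $\pi$ is the law of $X_1$ given $\mathcal G$. Subadditivity of entropy gives
$$H(X\mid\mathcal G)\le H_{i,t}+m\rho\,\Gamma_{i,t}. \tag{12}$$

Write $T_b=K_b\cap[i]$, $\phi_b=\phi(T_b)\in\mathbb R^{\binom{[i]}d}$ and $\eta_b=\mathbb 1_{i+1\in K_b}$. The hyperedges whose largest node is $i+1$ have weights
$$y=\lambda\sum_b\eta_b\phi_b+z,$$
with z standard Gaussian. We shall prove that
$$I(X;y\mid\mathcal G,\eta)\ge m\rho\,\big(\Gamma_{i,t+1}-o(hL)\big). \tag{13}$$

Given $\mathcal G$ and X, the $\eta_b$ are independent Bernoulli variables with parameters $\rho_b=(k-|T_b|)/(N-i)$. These parameters are determined by $\mathcal G$. They have mean $\rho$ and
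$$\operatorname{Var}\rho_b\le\frac\rho{N-i}=O\Big(\frac{\rho h}N\Big)=o(\rho^2). \tag{14}$$
Since $\nu<\infty$, we have $x_1(N-i)=\Omega(\sqrt{hk})$. The hypergeometric tail bound shows that $\{\rho_b>x_1\}$ is rare.

Realize $\eta_b=\mathbb 1\{\vartheta_b\le\rho_b\}$ with independent uniform variables $\vartheta_b$. Apply the chain rule to the sets with $\eta_b=1$, in decreasing order of $\vartheta_b/\rho_b$. If $\vartheta_a/\rho_a=\tau$, the indices preceding a are
$$J=\{b\ne a:\tau\rho_b<\vartheta_b\le\rho_b\}.$$
Put $\mathcal F=(\mathcal G,J,(X_b)_{b\in J})$. Let $I_{a,\tau}(\mathcal F)$ be the mutual information between $X_a$ and y at the given value of $\mathcal F$, when y is formed with $\eta_a=1$.

Given $\mathcal F$, the variables $\vartheta_b$ are independent of $X_a$. Dropping them from the conditioning can therefore only lower the information. Thus
$$I(X;y\mid\mathcal G,\eta)\ge\sum_a\int_0^1\mathbb E\big[\rho_a\,I_{a,\tau}(\mathcal F)\big]\,d\tau. \tag{15}$$

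Step 3 verifies the hypothesis of Lemma 11 conditionally on $\mathcal F$, with $R=R_i(\tau)$ and with $\varepsilon$ of mean $o(1)$. In (15), replace $I_{a,\tau}$ by its minimum with R. By (14), we may then replace $\rho_a$ by $\rho$ at a cost of $o(\rho hL)$.

Whp all $\rho_b\le x_1$, and then J can be coupled to lie inside one more pinning round. Conditioning lowers the mean of $\Gamma$. So Lemma 11 gives (13).

**Step 3: the list.** Fix a and $\tau\in(0,1]$, and write $Q=Q_i(\tau)$. Given $\mathcal F$ and X, the $\eta_b$ with $b\notin J\cup\{a\}$ are independent, with means
$$r_b=\frac{\tau\rho_b}{1-(1-\tau)\rho_b}.$$
Use this formula for all b, and let $\bar r$ be its value at $\rho_b=\rho$. From $\mathcal F$ and y one can compute
$$\tilde y=y-\lambda\sum_{b\in J}(1-r_b)\phi_b-\bar r\frac\lambda{\lambda'}Y'=(1-\bar r)\lambda\phi_a+W+B,$$
where $Y'$ and $Z'$ are restricted to subsets of $[i]$, and
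$$W=z+\lambda\sum_{b\notin J\cup\{a\}}(\eta_b-r_b)\phi_b,\qquad B=\lambda\sum_{b\ne a}(r_b-\bar r)\phi_b-\bar r\frac\lambda{\lambda'}Z'.$$

A *candidate* is a value S of $T_a$ consistent with item 1 and with $K_a\cap(i_0,i]$. Define
$$v(S)=\sum_{l\le l_*}v_l(S),\qquad v_l(S)=\frac{\lambda\,\Pi_{d-l}\phi(S)}{1+\tau P_l}.$$
Let $\mathcal L$ consist of the candidates with $\langle v(S),\tilde y\rangle\ge(1-\epsilon)Q$. We bound the three terms of $\tilde y$ in turn.

*The signal.* The size $|T_b|$ has mean $\rho i$ and variance $O(k/h)$. Hence, in probability,
$$\lambda^2\binom{|T_b|}d\Big/E_i\to1,\qquad p_l(i,|T_b|,d)\to q_l. \tag{16}$$
The first ratio is also bounded, since $|T_b|\le k$. So whp every candidate satisfies
$$\|v_l(S)\|^2\sim\frac{E_iq_l}{(1+\tau P_l)^2},$$
and $\langle v(T_a),\lambda\phi_a\rangle\sim Q$.

The hash in item 1 whp eliminates all other sets within distance $\delta k$ of $T_a$, of which there are at most $N^{2\delta k}$. By Lemma 5(b), every remaining candidate $S\ne T_a$ has $\langle v(S),\lambda\phi_a\rangle=o(Q)$.

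*The other sets.* Condition on $T_a$ and $U_a$, of the typical sizes just described. For $S\subseteq U_a\cap[i]$ of size $|T_a|$ and $b\ne a$, let $\xi_b=\langle v(S),\lambda\phi_b\rangle$. These variables are independent.

By Lemma 5(b) they are $O(hL)$, and they are negligible outside the rare event $\{|U_a\cap K_b|>x_1k\}\cup\{\rho_b>x_1\}$. Whp none of these events occurs. Given its size, $T_b$ is uniform in $[i]$. So Lemma 5(a) gives
$$\mathbb E\big[\xi_b\,\big|\,|T_b|\big]=0,\qquad\mathbb E\big[\xi_b^2\,\big|\,|T_b|\big]=\sum_{l\le l_*}\|v_l\|^2\,\frac{\lambda^2\binom{|T_b|}d\,p_l(i,|T_b|,d)}{\dim V_{d-l}} .$$
Here $\dim V_{d-l}\sim(i/N)^d(h/N)D_{h-l}$, and therefore $m\rho E_iq_l/\dim V_{d-l}\sim P_l$. In particular, the conditional second moment is always $O(hL/(m\rho))$. By (14) and (16),
$$\sum_{b\ne a}\mathbb E[\rho_b\xi_b^2]\le(1+o(1))\sum_{l\le l_*}P_l\|v_l\|^2 .$$
Apply Lemma 7 to $\rho_b\xi_b^2$, and note that $r_b\le(1+o(1))\tau\rho_b$. Whp, for all S,
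$$\|v(S)\|^2+\sum_{b\ne a}r_b\xi_b^2\le(1+o(1))\sum_{l\le l_*}(1+\tau P_l)\|v_l\|^2=(1+o(1))Q. \tag{17}$$

*The term B.* The variables $(r_b-\bar r)\xi_b$ have mean zero. Outside the rare events, $|r_b-\bar r|\le2|\rho_b-\rho|$. By (14), their truncated second moments sum to $O(h^2L/N)$. Lemma 7 bounds their sum whp by $O(\sqrt\rho\,hL)$, uniformly in S.

The Gaussian part of $\langle v(S),B\rangle$ has variance $O\big(\rho^2\cdot\frac h{\rho k}\cdot hL\big)=O(h^2L/N)$, so it obeys the same uniform bound. Hence whp $\langle v(S),B\rangle=o(Q)$ for all S.

*The term W.* For candidates, all the bounds just obtained are events determined by $\mathcal G$ and X. Suppose they hold, and condition on $\mathcal F$ and X. The $\xi_b$ are negligible, so (17) gives, for $0\le\theta\le1$,
$$\mathbb E\,e^{\theta\langle v(S),W\rangle}\le\exp\Big(\frac{\theta^2\|v\|^2}2+\sum_{b\ne a}r_b(e^{\theta\xi_b}-1-\theta\xi_b)\Big)\le e^{(1+o(1))\theta^2Q/2}.$$
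Thus each false candidate enters $\mathcal L$ with probability at most $e^{-((1-\epsilon)^2-o(1))Q/2}\le e^{-R_i(\tau)}$. The true set enters whp by Chebyshev's inequality, because $Q\to\infty$. This verifies the hypothesis of Lemma 11 and completes the proof of (13).

**Step 4: summation.** The information defining $H_{i+1,t}$ contains $\mathcal G$, $\eta$ and y. By (12) and (13),
$$H_{i+1,t}\le H_{i,t}+m\rho\,\big(\Gamma_{i,t}-\Gamma_{i,t+1}+o(hL)\big).$$
Sum over the $O(N/h)$ values of i, and average over $0\le t<t_*$ for a constant $t_*$. The terms $\Gamma_{i,t}=O(hL)$ telescope in t. By (11), some $t<t_*$ satisfies
$$H_{i_1,t}\le\big(O(1/t_*)+o(1)\big)\,mkL .$$

No virtual rows remain at $i=i_1$. The remaining side information, beyond Y and U, carries little information about K:

- the sets $K_a\setminus[i_0]$, which determine the sizes $|X_a|$, have total entropy $O(mkL/h)$;
- the hashes in item 1 carry at most $3\delta mk\log N$;
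- the vector $Y'$ carries at most $\frac12m\lambda'^2\binom kd=O(\rho\,mkL)$;
- the pinning rounds carry $O(t_*x_1mkL)$.

Therefore $H(K\mid Y,U)\le(O(\delta+1/t_*)+o(1))\,mkL$. Let $\delta\to0$ and $t_*\to\infty$. □

## Appendix B: Proof for Section IV-B

*Proof of Lemma 9.* Fix a small constant $\epsilon>0$. Let $m'=\lceil\epsilon m\rceil$ and $M=m+m'$. Draw independent *ghost* sets $K_{m+1},\dots,K_M$ and standard Gaussian noise $\tilde Z$, and put
$$Y^+=Y+\lambda\sum_{b>m}\Phi(K_b)+\sqrt\epsilon\,\tilde Z .$$

*A short list.* Let $H^{(j)}$ be the entropy of $K_1$ given the weights, in the model with j sets and noise variance $1+\epsilon$. It is nondecreasing in j, by data processing. By the chain rule, the conditional entropy of all sets in the model with $M'=M+\lceil\epsilon M\rceil$ sets equals $\sum_{j\le M'}H^{(j)}$.

For small $\epsilon$, that model still has $\liminf\kappa>1$. Indeed, its ratio (3) is at least $\kappa m/((1+\epsilon)M')$, which suffices when $m\to\infty$. For bounded m the ratio tends to $g/(1+\epsilon)$.

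Hence $\sum_{j\le M'}H^{(j)}=o(M'kL)$, and so $H^{(M)}=o(kL)$. By Markov's inequality for $-\log\mathbb P(K_1\mid Y^+)$, there is a list $\mathcal L(Y^+)$ of size $e^{o(kL)}$ that contains $K_1$ whp.

Write $S=K'_1$. The triple $(S,Y,Y^+)$ has the law of $(K_1,Y,Y^+)$. So whp $S\in\mathcal L(Y^+)$ and $f(S)=1+o(1)$.

*The noise does not explain this score.* The vector $\sqrt\epsilon Z-\tilde Z$ is independent of $Y^+$, and $\|u(\cdot)\|^2=O(1/(kL))$. A union bound over the list gives $\langle u(S),\sqrt\epsilon Z-\tilde Z\rangle=o(1)$ whp. Since $\tilde Z$ is independent of S, also $\langle u(S),\tilde Z\rangle=o(1)$. Hence $\langle u(S),Z\rangle=o(1)$ whp.

The ghosts are independent of S, so (6) gives $\sum_{b>m}c(S,K_b)=o(1)$ whp. Put $\theta_b=1$ for $b\le m$ and $\theta_b=-m/m'$ for ghosts. Then $|\theta_b|\le1/\epsilon$, and whp
$$\sum_{b\le M}\theta_b\,c(S,K_b)=1+o(1). \tag{18}$$

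*The light sets do not explain it.* By (6) and Lemma 7, whp every k-set T satisfies
$$\sum_{b\text{ light for }T}c(T,K_b)^2=O(1/(kL)).$$
Condition on $Y^+$ and on the M sets listed in random order. The ghosts then occupy a uniformly random set of $m'$ positions.

Suppose instead that each position were a ghost independently with probability $m'/M$. The weights $\theta_b$ would be independent with mean zero. By Hoeffding's inequality, the light part of $\sum_b\theta_bc(T,K_b)$ would exceed a constant $x>0$ in absolute value with probability $e^{-\Omega(x^2kL)}$.

Conditioning on exactly $m'$ ghosts multiplies this probability by at most $M+1=e^{o(kL)}$. A union bound over $T\in\mathcal L(Y^+)$ shows that the light part of (18) is $o(1)$ whp.

By Lemma 6, applied to all M sets, the heavy indices with $|S\cap K_b|\le(1-\delta)k$ also contribute $o(1)$. So whp some $b\le M$ has $|S\cap K_b|>(1-\delta)k$. By (7), whp this index is not a ghost. □

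*Proof of Lemma 10.* Condition on $K_1$. Let S be at distance $t\in[1,2\delta k]$ from it, and put $\Delta=1-c(S,K_1)$. By Lemma 5(b), for large N,
$$\Delta\ge\frac18\min\Big\{1,\frac{ht}k\Big\}\ge\frac t{16\delta k}. \tag{19}$$
We have
$$f(S)-f(K_1)=-\Delta+\langle u(S)-u(K_1),Z\rangle+\sum_{b\ne1}\big(c(S,K_b)-c(K_1,K_b)\big).$$

Here $\|u(S)-u(K_1)\|^2=2\Delta/(\bar p\Lambda^2)=O(\Delta/(kL))$. By (6), the last sum has mean zero and variance of the same order. Apply the Gaussian tail bound and Lemma 7 with $w=3t\log N$, taking $B_b$ to be the event that b is heavy for S or for $K_1$.

There are at most $N^{2t}$ sets at distance t. So whp, for all S at once, the noise and the light indices contribute at most
$$C\sqrt{\Delta t/k}+N^{-\omega(1)},$$
where C does not depend on $\delta$. By (19), this is at most $(4C\sqrt\delta+o(1))\Delta$.

On the event of Lemma 6, each $c(K_1,K_b)$ with $b\ne1$ is negligible. An index $b\ne1$ that is heavy for S satisfies $x_0k<|S\cap K_b|\le t+x_1k$, which forces $|S\cap K_b|\le2t$. By Lemma 6, these indices contribute at most
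$$3(3t/k)^{h/2-1}+N^{-\omega(1)}=o(\Delta),$$
since $3t/k\le1/2$.

Choose $\delta<1/12$ with $4C\sqrt\delta<1/2$. Then whp $f(S)<f(K_1)$ for all such S. □
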